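# Rigidity of Sparsity-Constrained Quadratic Measurements Regression with the Fewest Measurements

Claude

*Autonomous unpublished manuscript*

In this paper, we ask what a uniformly $2s$-regular quadratic measurements regression model looks like when it has only $2s$ measurements, the least possible number. We prove that if the measurement matrices are semidefinite, then the model is a sparse linear model followed by a fixed bijection of the data. The same holds for convex polynomial measurements of any degree and, on $2s$-sparse vectors, for arbitrary complex polynomial measurements. Over the reals, the conclusion fails for every $s\ge2$ once two indefinite matrices of rank two are admitted. It also fails with one additional measurement, or if uniform regularity is weakened to identifiability. As an application, we reduce recovery to a globally convergent gradient iteration on an arbitrary support, followed by one sparse linear regression.

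*Keywords*: Quadratic measurements regression; sparsity; uniform regularity; convex polynomial; rigidity.

## 1. Introduction

A matrix with $2s$ rows distinguishes all $s$-sparse signals exactly when every $2s$ of its columns are linearly independent. Fan *et al.* (2018, 2019) carried this condition over to the quadratic measurements regression (QMR) model

$$y_i=x^TA_ix+b_i^Tx+\varepsilon_i,\quad i=1,\dots,m,\qquad \|x\|_0\le s, \tag{1}$$

with known symmetric $n\times n$ matrices $A_i$, known vectors $b_i\in\mathbb R^n$ and noise $\varepsilon_i$. Their condition, uniform $2s$-regularity, requires the Jacobian to have full column rank along each coordinate subspace of dimension $2s$. Fan *et al.* (2019) showed that it makes the noiseless model identifiable, and they estimated the signal by solving

$$\min_{x\in\mathbb R^n} f(x):=\|F(x)-y\|_2^2\quad\text{s.t. }\|x\|_0\le s, \tag{2}$$

where $F_i(x)=x^TA_ix+b_i^Tx$. In both of their applications, the measurements are convex functions of the signal.

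**Example 1 (Phase retrieval).** Intensity measurements give $A_i=a_ia_i^T$. Linear terms appear, for instance, when a known reference is added before the intensity is recorded.

**Example 2 (Localization).** Up to a known constant, the squared distance from a source $x$ to a sensor $a_i$ is $\|x\|_2^2-2a_i^Tx$. Thus $A_i=I$ and $b_i=-2a_i$.

Uniform $2s$-regularity forces $m\ge2s$, and linear designs attain this bound. Some nonlinear designs attain it for a trivial reason. One may take a linear design $L$ and transform its output by a bijection $G$, such as $G(u)=(u_1,u_2+u_1^2,\dots,u_m+u_{m-1}^2)$, to get

$$F(x)=G(Lx). \tag{3}$$

We study the following question.

> *If $m=2s<n$, is every uniformly $2s$-regular design of the form (3)?*

The hypothesis only says that certain determinants do not vanish on sparse vectors. The conclusion says that all $A_i$ annihilate a common subspace of dimension $n-m$, which contains no nonzero $m$-sparse vector.

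Earlier work has concentrated on how many measurements are needed. Wang and Xu (2019) studied this number for quadratic forms, and Huang and Xu (2021) for squared norms of affine maps. Gao *et al.* (2018) proved that real sparse affine phase retrieval takes exactly $2s+1$ measurements. Generic bounds for algebraic signal models were given by Breiding *et al.* (2023), and Alberti *et al.* (2026) showed that $2s+1$ random measurements suffice for a class of analytic inverse problems. These results do not describe the designs that attain $m=2s$. Yi and Tan (2015) studied composite models such as (3), but took the composite form as an assumption. The nearest rigidity statement known to us is Jelonek's (1997) theorem that polynomial embeddings into $\mathbb C^n$ of the union of its coordinate hyperplanes extend to automorphisms. It concerns embeddings without dimension reduction, and it involves no convexity.

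We answer the question as follows.

- The answer is yes if each $A_i$ is semidefinite. More generally, it is yes for convex or concave polynomial measurements of any degree (Theorem 1).
- For complex polynomial measurements, (3) holds on all $m$-sparse vectors with no further assumption (Theorem 2).
- For arbitrary real matrices $A_i$, the answer is yes when $m=2$ and no for every $3\le m<n$ (Corollary 2 and Theorem 3).

We also characterize the real quadratic designs of this size whose level sets are affine subspaces (Theorem 4). Our counterexamples belong to this class.

We now fix notation. The letter $\mathbb K$ stands for $\mathbb R$ or $\mathbb C$, and transposes are taken without conjugation. For $\Gamma\subseteq\{1,\dots,n\}$, $\mathbb K^\Gamma$ is the subspace of vectors supported in $\Gamma$. The restriction of a map $F$ to it is $F_\Gamma$, the columns of a matrix $M$ indexed by $\Gamma$ form $M_\Gamma$, and $x_\Gamma$ is the corresponding subvector of $x$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise.

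Section 2 contains the rigidity theorems and the counterexample. Section 3 derives a recovery algorithm from them, and Sec. 4 shows that the remaining hypotheses of Theorem 1 cannot be dropped.

## 2. Rigidity of Minimal Designs

We first restate uniform regularity in a form that makes sense in any degree. We then treat convex, complex and indefinite measurements in turn.

### 2.1. *Minimal designs*

For model (1), put

$$B=(b_1,\dots,b_m)^T,\qquad \mathbf A(x)=(A_1x,\dots,A_mx)^T,\qquad \mathcal A(x)=\mathbf A(x)+B.$$

The Jacobian of $F$ at $x$ is $\mathcal A(2x)$. Following Beck and Eldar (2013), a matrix is *$r$-regular* if every $r$ of its columns are linearly independent.

**Definition 1 (Fan *et al.*, 2018, 2019).** $\mathcal A(\cdot)$ is *uniformly $r$-regular* if $\operatorname{rank}\mathcal A(x)_\Gamma=r$ whenever $|\Gamma|=r$ and $x\in\mathbb R^\Gamma$.

The next observation is well known; see Bass *et al.* (1982) and Gao *et al.* (2018).

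**Proposition 1.** *A quadratic map $F$ is injective on $a+\mathbb K^\Gamma$ if and only if $\mathcal A(x)_\Gamma$ has full column rank for all $x\in2a+\mathbb K^\Gamma$.*

**Proof.** We have $F(x)-F(z)=\mathcal A(x+z)(x-z)$. As $x$ and $z$ range over $a+\mathbb K^\Gamma$, the pair $(x+z,x-z)$ ranges over $(2a+\mathbb K^\Gamma)\times\mathbb K^\Gamma$. □

**Definition 2.** Let $m<n$, and let $F:\mathbb K^n\to\mathbb K^m$ be a polynomial map with $F(0)=0$. We call $F$ a *minimal design* if $F_\Gamma$ is injective for every $\Gamma$ with $|\Gamma|=m$. We call $F$ *essentially linear* if (3) holds on $\mathbb K^n$ for an $m$-regular $m\times n$ matrix $L$ and a bijective polynomial map $G:\mathbb K^m\to\mathbb K^m$.

By Proposition 1, model (1) is a minimal design exactly when $\mathcal A(\cdot)$ is uniformly $m$-regular. Every essentially linear map is a minimal design. We allow $m$ to be odd as well as even.

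**Remark 1.** If $n>2s$, no continuous map $F$ with fewer than $2s$ components is injective on the real $s$-sparse vectors. This is the classical van Kampen–Flores argument (see Matoušek, 2003). For a unit vector $z\in\mathbb R^{2s+1}$ with zero sum, let $w=z-\operatorname{median}(z)\mathbf 1$. Its positive and negative parts $w^\pm$ are distinct and $s$-sparse. The odd map $z\mapsto F(w^+)-F(w^-)$ on $S^{2s-1}$ has a zero by the Borsuk–Ulam theorem.

We use four published results.

- **(R1)** An injective polynomial map $\mathbb R^m\to\mathbb R^m$ is surjective (Białynicki-Birula and Rosenlicht, 1962).
- **(R2)** An injective polynomial map $\mathbb C^m\to\mathbb C^m$ is bijective and has a polynomial inverse (see Rudin, 1995).
- **(R3)** A bijective polynomial map $\mathbb R^n\to\mathbb R^n$ of degree at most two has a rational inverse defined on all of $\mathbb R^n$ (Kurdyka and Rusek, 1988).
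- **(R4)** If $W\subseteq\mathbb R^n$ is an algebraic set and $0$ is a limit point of $W$, then there is a real analytic curve $u(t)$ with $u(0)=0$ and $u(t)\in W\setminus\{0\}$ for small $t>0$ (Milnor, 1968, Lemma 3.1).

**Proposition 2.** *For a real quadratic minimal design, the following are equivalent:*

(i) *$F$ is essentially linear;*

(ii) *$A_iv=0$ for all $v\in\ker B$ and all $i$;*

(iii) *$A_i=B^TC_iB$ for some symmetric $m\times m$ matrices $C_i$.*

*The implication* (i) ⇒ (ii) *uses only that $\operatorname{rank}B=m$.*

**Proof.** Suppose (3) holds and $v\in\ker L$. Differentiating $F(x+tv)=F(x)$ gives $\mathcal A(2x)v=0$ for all $x$, so $Bv=0$ and $A_iv=0$. Since $\ker L$ and $\ker B$ both have dimension $n-m$, they coincide, and (ii) follows.

Assume (ii), and let $R$ be a right inverse of $B$. Then $A_i=A_iRB$, and symmetry gives $A_i=B^T(R^TA_iR)B$.

Under (iii), $F(x)=G(Bx)$ with $G_i(u)=u_i+u^TC_iu$. The matrix $B=\mathcal A(0)$ is $m$-regular. Hence $G$ is injective because $F_\Gamma$ is, and it is bijective by (R1). □

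### 2.2. *Convex measurements*

The idea is to follow the zero set of $F$ to infinity. Convexity gives a one-sided inequality for its asymptotic directions, and algebraicity produces two opposite directions, so that the inequality becomes an equation.

A unit vector $v$ is an *asymptotic direction* of $V\subseteq\mathbb R^n$ if there are $x^k\in V$ with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$. The first lemma collects standard properties of convex polynomials (cf. Belousov and Klatte, 2002).

**Lemma 1.** *Let $p$ be a convex polynomial on $\mathbb R^n$ with $p(0)=0$ and $\nabla p(0)=0$. Then $p\ge0$, and the set $Z=\{p=0\}$ has the following properties.*

(i) *$Z$ is a linear subspace, and $p(x+v)=p(x)$ for all $x\in\mathbb R^n$ and $v\in Z$.*

(ii) *For each $C\ge0$, every asymptotic direction of $\{x:p(x)\le C\|x\|\}$ lies in $Z$.*

**Proof.** The origin minimizes $p$, so $p\ge0$ and $Z$ is convex. If $v\in Z$, the polynomial $t\mapsto p(tv)$ vanishes on $[0,1]$ and hence on $\mathbb R$. Thus $Z$ is a subspace. For $v\in Z$ and $0<\lambda<1$,

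$$p(x+v)\le(1-\lambda)\,p\Big(\frac{x}{1-\lambda}\Big)+\lambda\,p\Big(\frac v\lambda\Big)=(1-\lambda)\,p\Big(\frac{x}{1-\lambda}\Big).$$

Letting $\lambda\to0$ gives $p(x+v)\le p(x)$. The same inequality for $-v$ yields (i).

For (ii), let $x^k$ be a sequence in the given set that defines the direction $v$. For fixed $t>0$ and large $k$, convexity gives

$$p\Big(\frac{t\,x^k}{\|x^k\|}\Big)\le\frac{t}{\|x^k\|}\,p(x^k)\le Ct.$$

Hence $0\le p(tv)\le Ct$ for all $t>0$. The polynomial $p(tv)$ is divisible by $t^2$, so it is zero. □

**Lemma 2.** *Let $V\subseteq\mathbb R^n$ be an unbounded algebraic set. Suppose that for each asymptotic direction $v$ of $V$ there is an index $j$ such that $v_j\ne0$ and $x\mapsto x_j$ is injective on $V$. Then $V$ has two opposite asymptotic directions.*

**Proof.** By an *arc of order $e\ge1$* we mean a real Laurent series

$$x(t)=\sum_{l\ge-e}w_lt^l,\qquad w_l\in\mathbb R^n,\quad w_{-e}\neq0,$$

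that converges for small $t\ne0$ and lies in $V$ for small $t>0$. It then lies in $V$ for small $t<0$ as well. Indeed, substituting it into an equation of $V$ gives a Laurent series that vanishes on an interval.

Arcs exist. The inversion $x\mapsto x/\|x\|^2$ maps $V\setminus\{0\}$ onto $W\setminus\{0\}$ for an algebraic set $W$, and $0$ is a limit point of $W$. If $u(t)$ is given by (R4), then $u(t)/\|u(t)\|^2$ is an arc.

Take an arc of the smallest possible order $e$. Then $v=w_{-e}/\|w_{-e}\|$ is an asymptotic direction. Let $j$ be the index given by the hypothesis. We can write $x_j(t)=c\,t^{-e}g(t)$, where $c\ne0$ and $g$ is analytic with $g(0)=1$. The substitution $\theta=t\,g(t)^{-1/e}$ is an increasing analytic change of parameter near $0$. It gives an arc $\tilde x(\theta)$ of order $e$ with $\tilde x_j(\theta)=c\,\theta^{-e}$.

Suppose that $e$ is even. Then $\tilde x(\theta)$ and $\tilde x(-\theta)$ are points of $V$ with the same $j$th coordinate, so they are equal. Hence $\tilde x$ is a Laurent series in $\theta^2$. Taking $\theta^2$ as the parameter gives an arc of order $e/2$, a contradiction.

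So $e$ is odd, and $x(t)/\|x(t)\|\to\pm v$ as $t\to0^\pm$. □

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R^m$ be a minimal design of any degree. If each component of $F$ is convex or concave, then $F$ is essentially linear.*

**Proof.** After changing signs, we may assume that all components are convex. Write $F(x)=Bx+P(x)$, where $B$ is the Jacobian at $0$. Lemma 1 applies to each $P_i$ and to $p=\sum_iP_i$. Put

$$Z=\{p=0\}=\bigcap_{i=1}^m\{P_i=0\},\qquad K=Z\cap\ker B.$$

By Lemma 1(i),

$$F(x+v)=F(x)+Bv\qquad\text{for all }x\in\mathbb R^n,\ v\in Z. \tag{4}$$

*Step 1. If $n=m+1$, then $K\ne\{0\}$.*

Let $H_j=\{x:x_j=0\}$. By (R1), $F$ maps each $H_j$ bijectively onto $\mathbb R^m$. In particular $\sum_iF_i$ is unbounded below, so the set $\{\sum_iF_i\le0\}$ is unbounded. On this set $p(x)\le-\mathbf 1^TBx$. Lemma 1(ii) therefore gives $Z\ne\{0\}$.

Let $V=F^{-1}(0)$. We claim that

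$$v\in Z,\ v_j\ne0\quad\Longrightarrow\quad x\mapsto x_j\ \text{ is a bijection from }V\text{ onto }\mathbb R. \tag{5}$$

To see this, scale $v$ so that $v_j=1$. The points with $x_j=c$ are the points $z+cv$ with $z\in H_j$. By (4), such a point lies in $V$ if and only if $F(z)=-cBv$. This equation has exactly one solution in $H_j$, which proves (5). Since $Z\ne\{0\}$, it follows that $V$ is unbounded.

For $x\in V$ we have

$$Bx=-P(x)\le0\qquad\text{and}\qquad p(x)=-\mathbf 1^TBx.$$

Hence every asymptotic direction $v$ of $V$ satisfies $Bv\le0$, and it lies in $Z$ by Lemma 1(ii). By (5), the hypothesis of Lemma 2 holds. So there is a unit vector $v\in Z$ with both $Bv\le0$ and $B(-v)\le0$. This vector belongs to $K$.

*Step 2. The general case.*

By (4), $F$ is invariant under translation by $K$. The injectivity of $F_\Gamma$ then gives

$$K\cap\mathbb R^\Gamma=\{0\}\qquad\text{whenever }|\Gamma|=m. \tag{6}$$

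Fix such a $\Gamma$. For each $j\notin\Gamma$, apply Step 1 to the restriction of $F$ to $\mathbb R^{\Gamma\cup\{j\}}$. It gives a nonzero $v^j\in\mathbb R^{\Gamma\cup\{j\}}$ with $p(v^j)=0$ and $Bv^j=0$, that is, $v^j\in K$. By (6), the $j$th entry of $v^j$ is nonzero. Therefore $\mathbb R^n=K\oplus\mathbb R^\Gamma$.

Let $L$ be an $m\times n$ matrix with kernel $K$. It is $m$-regular by (6). The map $G=F_\Gamma\circ(L|_{\mathbb R^\Gamma})^{-1}$ is a polynomial bijection. The maps $F$ and $G\circ L$ agree on $\mathbb R^\Gamma$ and are both invariant under $K$, so they are equal. □

For model (1), this gives a complete description.

**Corollary 1.** *Let $m<n$, and let each $A_i$ be positive or negative semidefinite. Then $\mathcal A(\cdot)$ is uniformly $m$-regular if and only if*

(i) *$B$ is $m$-regular;*

(ii) *$A_i=B^TC_iB$ for symmetric $m\times m$ matrices $C_1,\dots,C_m$;*

(iii) *$D(u):=I_m+(C_1u,\dots,C_mu)^T$ is nonsingular for every $u\in\mathbb R^m$.*

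*In this case, $\mathcal A(x)$ is $m$-regular for every $x\in\mathbb R^n$, sparse or not.*

**Proof.** Conditions (i) and (ii) are necessary by Theorem 1 and Proposition 2. When they hold, $\mathcal A(x)=D(Bx)B$, and $Bx$ ranges over $\mathbb R^m$ as $x$ ranges over any $\mathbb R^\Gamma$ with $|\Gamma|=m$. The remaining statements follow. □

Thus the $\binom nm$ nonlinear conditions in Definition 1 reduce to linear algebra and one nonlinear condition, whose size does not depend on $n$.

**Remark 2.** On a single support, convexity is hardly a restriction. If $G_0$ is any quadratic bijection of $\mathbb R^{m-1}$ and $\lambda$ is large, then

$$(u,w)\mapsto\big(G_0(u)+\lambda(w+\|u\|^2)\mathbf 1,\ w+\|u\|^2\big)$$

is a bijection of $\mathbb R^m$ with convex components. The rigidity in Theorem 1 comes from the interaction of different supports.

### 2.3. *Complex measurements*

Over $\mathbb C$, a divisibility argument takes the place of convexity. The measurements here are polynomials in $x$ alone, so Hermitian forms are not included.

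**Theorem 2.** *Let $F:\mathbb C^n\to\mathbb C^m$ be a minimal design of any degree, with Jacobian $B$ at $0$. Then $B$ is $m$-regular, and there is a polynomial automorphism $G$ of $\mathbb C^m$ such that*

$$F(x)=G(Bx)\qquad\text{whenever }\|x\|_0\le m.$$

*If $\deg F\le m$, this identity holds on all of $\mathbb C^n$.*

**Proof.** By (R2), each $F_\Gamma$ with $|\Gamma|=m$ has a polynomial inverse $F_\Gamma^{-1}:\mathbb C^m\to\mathbb C^\Gamma$. So $B$ is $m$-regular, and $B\circ F_\Gamma^{-1}$ is an automorphism. We show that it does not depend on $\Gamma$. Any two supports are joined by a chain of single exchanges, so it suffices to treat $n=m+1$.

In that case $\ker B$ is spanned by a vector with no zero entry. After rescaling the coordinates, we may assume that this vector is $\mathbf 1$. For each index $a$, let $x^{(a)}(y)$ be the solution of $F(x)=y$ with $x_a=0$. For $b\ne a$, put

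$$h_{ab}(y)=x^{(a)}_b(y).$$

The polynomial $h_{ab}$ is a component of an automorphism, so it is irreducible. The linear part of $x^{(a)}$ sends $Bx$ to $x-x_a\mathbf 1$. Hence

$$\text{the linear part of }h_{ab}\text{ sends }Bx\text{ to }x_b-x_a. \tag{7}$$

By uniqueness of the solutions, $h_{ab}(y)=0$ if and only if $x^{(a)}(y)=x^{(b)}(y)$. Thus $h_{ab}$ and $h_{ba}$ have the same zeros. They are proportional by the Nullstellensatz, and (7) gives $h_{ba}=-h_{ab}$.

For distinct $a,b,c$, consider

$$\sigma=h_{ab}+h_{bc}+h_{ca}.$$

If $h_{ab}(y)=0$, then $h_{ac}(y)=h_{bc}(y)$, so $\sigma(y)=0$. Therefore $h_{ab}$ divides $\sigma$. By cyclic symmetry, so do $h_{bc}$ and $h_{ca}$. By (7), no two of these irreducible polynomials are proportional, so their product divides $\sigma$. The degree of the product exceeds the degree of each summand of $\sigma$. Hence $\sigma=0$.

The relations $h_{ba}=-h_{ab}$ and $h_{ac}-h_{bc}=h_{ab}$ say that

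$$x^{(a)}(y)-x^{(b)}(y)=h_{ab}(y)\,\mathbf 1\in\ker B.$$

So $B\circ F_\Gamma^{-1}$ is independent of $\Gamma$, and its inverse is the required $G$.

Finally, let $\deg F\le m$. Then $G=F_\Gamma\circ(B|_{\mathbb C^\Gamma})^{-1}$ also has degree at most $m$, so every monomial of $F-G\circ B$ involves at most $m$ variables. This difference vanishes on every $\mathbb C^\Gamma$ with $|\Gamma|=m$, and is therefore zero. □

In higher degree the restriction to sparse vectors is necessary, since adding $x_1\cdots x_{m+1}$ to a measurement changes no $F_\Gamma$.

**Corollary 2.** *Let $F$ be a real quadratic minimal design with $m\ge2$. If $\det\mathcal A(x)_\Gamma$ is constant on $\mathbb R^\Gamma$ for every $\Gamma$ with $|\Gamma|=m$, then $F$ is essentially linear. This is always the case when $m=2$.*

**Proof.** The determinants remain nonzero constants on $\mathbb C^\Gamma$. By Proposition 1, $F$ is a complex minimal design, and Theorem 2 applies. The map $G$ has real coefficients, and it is a bijection of $\mathbb R^m$ by (R1).

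Now let $m=2$ and $0\ne v\in\mathbb R^\Gamma$. By symmetry of the $A_i$,

$$\mathcal A(x)v=\mathbf A(v)x+Bv.$$

If $\mathbf A(v)_\Gamma$ were invertible, the right side would vanish for some $x\in\mathbb R^\Gamma$, contrary to uniform regularity. So $\det\mathbf A(\cdot)_\Gamma$ vanishes on $\mathbb R^\Gamma$. This is the quadratic part of $\det\mathcal A(\cdot)_\Gamma$. The latter is therefore an affine function without zeros, hence a constant. □

### 2.4. *Indefinite measurements*

From three measurements on, real designs have more freedom. The construction perturbs the map $(t,z)\mapsto(t,(1+\mathrm it)z)$ of $\mathbb R\times\mathbb C$. This map is familiar from the Hopf fibration of $\mathbb R^3$ by skew lines (see Ovsienko and Tabachnikov, 2013).

**Theorem 3.** *Let $3\le m<n$, and let $B$ be any real $m$-regular $m\times n$ matrix. There is a quadratic minimal design with linear part $B$ that is not essentially linear. It can be chosen so that $A_1=\dots=A_{m-2}=0$, the matrices $A_{m-1}$ and $A_m$ have rank two, and $\mathcal A(x)$ is $m$-regular for every $x\in\mathbb R^n$.*

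**Proof.** Choose $c$ outside the row space of $B$, so small that all entries of $c_\Gamma^TB_\Gamma^{-1}$ lie in $[-\frac12,\frac12]$ whenever $|\Gamma|=m$. With $u_i=b_i^Tx$, define

$$F_i=u_i\quad(i\le m-2),\qquad F_{m-1}=u_{m-1}-u_1u_m,\qquad F_m=u_m+u_1(u_{m-1}+c^Tx).$$

Suppose that $F(x+h)=F(x)$ for some $x\in\mathbb R^n$ and $h\in\mathbb R^\Gamma$. Then $b_i^Th=0$ for $i\le m-2$. Put $t=b_1^Tx$, $p=b_{m-1}^Th$ and $q=b_m^Th$. We have $c^Th=\alpha p+\beta q$ with $|\alpha|,|\beta|\le\frac12$. The last two measurements give

$$p=tq,\qquad q+t\big((1+\alpha)p+\beta q\big)=0,$$

so $q\,\big(1+\beta t+(1+\alpha)t^2\big)=0$. The second factor has discriminant at most $\frac14-2<0$. Hence $p=q=0$, so $Bh=0$ and $h=0$. By Proposition 1, $\mathcal A(x)$ is $m$-regular for all $x$.

There is $v\in\ker B$ with $c^Tv\ne0$, and then $A_mv=\frac12(c^Tv)\,b_1\ne0$. By Proposition 2, $F$ is not essentially linear. □

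The level sets of this design are affine subspaces whose direction turns with $y_1$. The next theorem shows that this weaker form of linearity follows from the last property in Theorem 3 alone.

**Theorem 4.** *For a real quadratic minimal design, the following are equivalent:*

(i) *$\mathcal A(x)$ is $m$-regular for every $x\in\mathbb R^n$;*

(ii) *$F^{-1}(y)$ is an affine subspace for every $y\in\mathbb R^m$.*

**Proof.** Assume (ii), and let $|\Gamma|=m$. Each level set meets $\mathbb R^\Gamma$ in exactly one point, so its direction space meets $\mathbb R^\Gamma$ only in $0$. Thus $F$ is injective on every translate of $\mathbb R^\Gamma$, and Proposition 1 gives (i).

Assume (i). For each $\Gamma$ with $|\Gamma|=m$, the map $x\mapsto(F(x),x_{\Gamma^c})$ is injective by Proposition 1. By (R1) and (R3), it has a rational inverse defined on $\mathbb R^n$. So, for fixed $y$, the set $F^{-1}(y)$ is a graph $x_\Gamma=\psi(x_{\Gamma^c})$, where $\psi$ is rational without real poles.

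Let $i\in\Gamma$ and $j\notin\Gamma$, and freeze the coordinates outside $\Gamma\cup\{j\}$. The resulting curve in $F^{-1}(y)$ is parametrized bijectively and rationally by $x_j$. Using the support $(\Gamma\cup\{j\})\setminus\{i\}$, we see that the same is true of $x_i$. Hence $x_j\mapsto\psi_i$ is a rational function with a rational inverse. Degrees multiply under composition, so it has degree one. Having no real pole, it is affine with nonzero slope.

Thus $\psi_i$ is affine in each variable separately, and $\partial_j\psi_i$ has no zeros. The function $\partial_j\psi_i$ is also affine in each variable, so it must be constant. Hence $\psi$ is affine. □

**Remark 3.** Corollaries 1 and 2 show that (i) is automatic for semidefinite designs and for $m=2$. It is not automatic for $m=1$, as $F=x_1+x_2+x_1x_2$ shows. We do not know whether it is automatic for indefinite designs with $m\ge3$. In that range Theorem 3 answers our question, but we do not classify all the counterexamples.

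## 3. Optimization Algorithm

When the level sets are affine, an exact fit on a wrong support turns the quadratic equations into equivalent linear ones. This separates the nonlinear part of problem (2) from its combinatorial part. Throughout this section, $F$ is real and quadratic, and $m=2s<n$.

**Algorithm:**

**Step 0.** Fix any $\Gamma$ with $|\Gamma|=m$, any $x^0\in\mathbb R^\Gamma$, and $\alpha\in(0,1)$.

**Step 1.** For $k=0,1,\dots$, let $g^k$ be the projection of $\nabla f(x^k)$ onto $\mathbb R^\Gamma$. Set $x^{k+1}=x^k-\tau_kg^k$, where $\tau_k$ is the largest of $1,\alpha,\alpha^2,\dots$ with

$$f(x^k-\tau_kg^k)\le f(x^k)-\frac{\tau_k}{2}\|g^k\|^2. \tag{8}$$

Let $\bar x=\lim_kx^k$.

**Step 2.** With $M=\mathcal A(2\bar x)$, return a solution $\hat x$ of the sparse linear regression

$$\min_x\|Mx-M\bar x\|\quad\text{s.t. }\|x\|_0\le s. \tag{9}$$

**Theorem 5.** *Suppose that each $A_i$ is semidefinite and $\mathcal A(\cdot)$ is uniformly $2s$-regular or, more generally, that condition* (i) *of Theorem 4 holds.*

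(i) *For all $y$, $\Gamma$ and $x^0$, the sequence $x^k$ converges R-linearly to the unique $\bar x\in\mathbb R^\Gamma$ with $F(\bar x)=y$.*

(ii) *For each $R>0$ there is a constant $C$, depending only on $R$ and the design, with the following property. If $y=F(x^*)+\varepsilon$ with $\|x^*\|_0\le s$ and $\|x^*\|,\|\varepsilon\|\le R$, then $\|\hat x-x^*\|\le C\|\varepsilon\|$.*

**Proof.** (i) By (R1) and the inverse function theorem, $F_\Gamma$ is a diffeomorphism onto $\mathbb R^m$. Hence $\Omega=\{x\in\mathbb R^\Gamma:f(x)\le f(x^0)\}$ is compact, and the singular values of the Jacobian of $F_\Gamma$ are at least some $\rho>0$ on $\Omega$. This gives $\|g^k\|^2\ge4\rho^2f(x^k)$.

All trial points lie in a fixed ball, on which $\|\nabla^2f\|\le\Lambda$ for some $\Lambda$. Test (8) accepts every step size that is at most $1/\Lambda$, so $\tau_k\ge\tau:=\min\{1,\alpha/\Lambda\}$. Therefore

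$$f(x^{k+1})\le(1-2\tau\rho^2)f(x^k).$$

Since $F_\Gamma^{-1}$ is Lipschitz on bounded sets, $\|x^k-\bar x\|=O(f(x^k)^{1/2})$.

(ii) Choose $\Gamma^*\supseteq\operatorname{supp}(x^*)$ of size $m$, and let $\tilde x=F_{\Gamma^*}^{-1}(y)$. Then $\|\tilde x-x^*\|\le C_1\|\varepsilon\|$, where $C_1$ depends only on $R$ and the design. By Corollary 1 and Theorem 4, $F$ is constant on the segment from $\bar x$ to $\tilde x$, so $M\tilde x=M\bar x$. Since $x^*$ is feasible in (9),

$$\|M(\hat x-x^*)\|\le2\|M(x^*-\bar x)\|=2\|M(x^*-\tilde x)\|\le2C_1\|M\|\,\|\varepsilon\|.$$

The point $\bar x$ stays in a bounded set, so $M$ stays in a compact set of $m$-regular matrices. As $\hat x-x^*$ is $m$-sparse, the bound follows. □

**Remark 4.** Problem (9) is as hard as sparse linear regression, so Theorem 5 is a reduction and not a polynomial-time guarantee. For semidefinite designs $\ker M=\ker B$. In the noiseless case, any decoder for the linear design $B$ can therefore be applied to $B\bar x=Bx^*$. An example is Prony's method when $B$ is a Vandermonde matrix (cf. Foucart and Rauhut, 2013, Sec. 2.2).

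## 4. Examples

We return to the two examples of Sec. 1, and add two more that test the hypotheses of Theorem 1.

**Example 1 (Continued).** Let $A_i=a_ia_i^T$, with arbitrary linear terms and $m<n$. By Corollary 1, uniform $m$-regularity forces every $a_i$ into the row space of $B$. A single $a_i$ outside this space destroys it, however small that vector is and however the other $a_j$ are chosen.

**Example 2 (Continued).** One additional measurement removes the rigidity. Take $2s+1$ sensors such that the matrix with rows $(a_i-a_{2s+1})^T$, $i\le2s$, is $2s$-regular. The differences $F_i-F_{2s+1}$ are linear and are injective on each support of size $2s$, so the design is uniformly $2s$-regular. Since $A_i=I$, it does not factor through any linear map with a nonzero kernel.

**Example 3 (Convex measurements that are not polynomials).** Let $B$ be $m$-regular and put

$$F(x)=Bx+\eta\big(\sqrt{1+\|x\|^2}-1\big)\mathbf 1 .$$

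The components are convex and real analytic. For small $\eta>0$, the contraction principle shows that $F_\Gamma$ is bijective whenever $|\Gamma|=m$. The components are strictly convex, so $F$ is constant on no line, and (3) fails.

**Example 4 (Identifiability in place of uniform regularity).** Let $s\ge2$ and $m=2s<n$. We construct a quadratic design with positive semidefinite $A_i$ and a $2s$-regular linear part. It distinguishes all $s$-sparse signals but is not essentially linear.

For an $m$-regular $B$ and $|\Gamma|=m$, let $d^\Gamma\in\mathbb R^\Gamma$ solve $Bd^\Gamma=(0,\dots,0,1)^T$. Choose $B$ so that, for all such $\Gamma$,

$$d^\Gamma_j\ne0\quad(j\in\Gamma),\qquad \sum_{j\in T}B_{1j}d^\Gamma_j\ne0\quad(T\subset\Gamma,\ |T|=s). \tag{10}$$

A generic $B$ has this property. Indeed, these are finitely many rational functions of $B$, and none is identically zero: for a given $\Gamma$, one can arrange that $d_j^\Gamma=1$ on $\Gamma$ and that $B_\Gamma$ has first row $(1,\dots,1,1-m)$.

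Let $c$ be a unit vector outside the row space of $B$, and let $0<\eta\le1$. Define the linear forms

$$u_i=b_i^Tx,\qquad z=u_{m-2}+\mathrm i\,u_{m-1},\qquad \zeta=z+\eta\,c^Tx.$$

Counting one complex component as two real ones, set

$$F=\big(u_1,\dots,u_{m-3},\ \ z+\mathrm i\,u_1\zeta,\ \ u_m+u_1^2+|\zeta|^2\big).$$

Suppose that $F(x)=F(x')$ for distinct $s$-sparse vectors $x$ and $x'$. Let $\Gamma$ be a set of size $m$ containing both supports, and put $h=x-x'$ and $t=u_1(x)=u_1(x')$. Then $u_i(h)=0$ for $i\le m-3$, and $z(h)=-\mathrm it\,\zeta(h)$. The latter equation gives $(1+\mathrm it)\zeta(h)=\eta\,c^Th$, so

$$|z(h)|=|t|\,|\zeta(h)|\le\eta\|h\|. \tag{11}$$

Consequently $h=u_m(h)\,d^\Gamma+O(\eta\|h\|)$, where the implied constants here and below depend only on $B$.

For small $\eta$, (10) shows that $h$ has $2s$ nonzero entries. So $x$ and $x'$ have disjoint supports of size $s$. In particular $\|x+x'\|=\|h\|$, and $t=\sum_{j\in T}B_{1j}h_j$ with $T=\operatorname{supp}(x)$. Using (10) again, we find $\kappa>0$, depending only on $B$, such that

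$$|u_m(h)|\ge\kappa\|h\|\qquad\text{and}\qquad|t|\ge\kappa\|h\|.$$

Now (11) gives $|\zeta(h)|\le\eta/\kappa$. The last measurement then yields

$$\kappa\|h\|\le|u_m(h)|=\big||\zeta(x)|^2-|\zeta(x')|^2\big|\le|\zeta(h)|\,|\zeta(x+x')|=O(\eta\|h\|),$$

which is impossible for small $\eta$. Hence $F$ is injective on the $s$-sparse vectors.

Finally, add the last component to the real and imaginary parts of the complex one. This makes every quadratic form positive semidefinite. It changes neither the injectivity nor the kernel of the linear part. For $v\in\ker B$ with $c^Tv\ne0$, we have $v^TA_mv=\eta^2(c^Tv)^2>0$. By Proposition 2, the design is not essentially linear. So the rigidity in Theorem 1 is a consequence of uniform regularity itself, and does not follow from the identifiability that this condition was introduced to ensure.
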